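\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\tc}{\theta^\circ}
\newcommand{\ts}{\theta^\star}
\newcommand{\ars}{\textup{A}}
\newcommand{\grs}{\textup{G}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{On the Fluctuations and Error Probabilities of\\ Fusion Strategies over Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study decentralized decision making in which agents update their beliefs with Bayes rule and pool them by arithmetic averaging (AA) or geometric averaging (GA). Kayaalp, \.Inan, Koivunen, Telatar and Sayed proved that the AA log-beliefs are asymptotically normal when a central server does the pooling. They left open the case of general networks, and the question of whether GA always has the smaller asymptotic error probability. We settle both. Their moment condition is necessary and sufficient for asymptotic normality at the usual scale on every strongly connected aperiodic network, and third moments give the optimal Berry--Esseen rate. For independent agents, and for a broad class of dependent ones, the error probability of GA is exponentially smaller than that of AA on every such network and for any number of hypotheses. For two hypotheses we find the exact error exponent of AA. Under arbitrary dependence the ordering can be reversed: we give an example in which AA never errs while GA does.
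\end{abstract}

\section{Introduction and Related Work}

Sensors, mobile devices and institutions often need to reach a common decision without disclosing their data. In non-Bayesian social learning \cite{jad12,zhao,nedic,lalitha,book}, they do so by exchanging beliefs over a finite set of hypotheses. Each agent revises its belief with a fresh observation, and the revised beliefs are pooled, either by a server or among neighbors in a graph. The two standard pooling rules are arithmetic averaging (AA) and geometric averaging (GA).

Under GA the log-belief ratios obey a linear recursion, and their behavior is known in detail. Normal approximations and large deviations are treated in \cite{lalitha,book,bajovic}, higher-order bounds on the error probability in \cite{huang}, and exact asymptotics for Gaussian data in \cite{scala}. Exact asymptotics for the best decentralized rule appear in \cite{carp}. Under AA the recursion is nonlinear and much less is known. The work \cite{jad13} bounded the decay rate of the wrong beliefs by a Lyapunov exponent, and \cite{journal} showed that the two are equal. Decay rates, however, do not order error probabilities \cite{scala}. The closest work to ours is that of Kayaalp et al.\ \cite{source}, who proved asymptotic normality of AA in the presence of a server. They posed two problems: to treat general networks, and to decide whether GA beats AA in asymptotic error probability for all data distributions and weights.

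This paper asks the following question: how do AA beliefs fluctuate over an arbitrary network, and how often do they lead to a wrong decision? Theorem~\ref{thm:clt} extends the normality result of \cite{source} to all primitive combination matrices with no additional moment assumption. It also gives a converse and a convergence rate. Theorem~\ref{thm:error} and Example~\ref{ex:reverse} resolve the comparison with GA. We are not aware of an earlier determination of the error exponent of AA.

Several of our tools come from earlier work. The linearized recursion is that of \cite{jad13,journal}, and telescoping the log-beliefs on the truth goes back to \cite{jad12,zhao}. Normality for products of nonnegative matrices is due to Hennion \cite{hennion}, under stronger moment conditions than ours. To weaken them, we use a martingale decomposition familiar from directed polymers \cite{csy}. Our convergence rate builds on the Berry--Esseen theorem of \cite{cdm} for matrix products and on the anti-concentration method of \cite{agkw}.

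\medskip
\noindent\textbf{Notation}. Inequalities between vectors or matrices are entrywise, and $\one$ is the all-ones vector. The largest and smallest row sums of a nonnegative matrix $M$ are $\|M\|$ and $\|M\|_-$. The first is submultiplicative and the second is supermultiplicative. The standard normal distribution function is $\Phi$. The letters $C,c$ denote positive constants that do not depend on time and may change from line to line.

\section{Decentralized Decision Making}

A group of $K\ge2$ agents seeks the true hypothesis $\tc$ in a set $\Theta$ of $H\geq 2$ hypotheses. At time $i$, agent $k$ observes $\xi_{k,i}$, whose marginal law is $L_k(\cdot|\tc)$. The vectors $\xi_i=(\xi_{1,i},\dots,\xi_{K,i})$ are i.i.d.\ over time, with arbitrary dependence across agents. As in \cite{source}, the likelihoods of each agent have a common support, and $D_{\rm KL}(L_k(\cdot|\tc)\|L_k(\cdot|\theta))<\infty$. Hence the likelihood ratios
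\[
r_{k,i}(\theta)\triangleq \frac{L_k(\xi_{k,i}|\theta)}{L_k(\xi_{k,i}|\tc)}
\]
are positive, have mean one, and have integrable logarithms.

Agent $k$ gives weight $a_{\ell k}\ge0$ to agent $\ell$, with $\sum_\ell a_{\ell k}=1$. The matrix $A=[a_{\ell k}]$ is primitive, that is, its graph is strongly connected and aperiodic. Its Perron vector $\pi$ satisfies $A\pi=\pi$ and $\one^\T\pi=1$. The initial beliefs $\mu_{k,0}$ are deterministic probability vectors with entries at least $c_0>0$. Each agent computes
\begin{equation}\label{eq:adapt}
\psi_{k,i}(\theta)=\frac{r_{k,i}(\theta)\mu_{k,i-1}(\theta)}{D_{k,i}},\qquad
D_{k,i}\triangleq\sum_{\theta'\in\Theta}r_{k,i}(\theta')\mu_{k,i-1}(\theta')\qquad\text{(Adapt)},
\end{equation}
and then pools by one of the rules
\begin{equation}\label{eq:fuse}
\mu_{k,i}(\theta)=\sum_\ell a_{\ell k}\psi_{\ell,i}(\theta)\quad\text{(AA)},\qquad
\mu_{k,i}(\theta)\propto\prod_\ell\psi_{\ell,i}(\theta)^{a_{\ell k}}\quad\text{(GA)}.
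\end{equation}
The \emph{federated} setting of \cite{source} is the case $A=\pi\one^\T$ with a common initial belief. The variance obtained there is
\[
\sigma_\ars^2(\theta)\triangleq\operatorname{Var}\Big[\log\sum_k\pi_kr_{k,1}(\theta)\Big]\in[0,\infty].
\]

\begin{assumption}[\textbf{Nondegeneracy}]\label{as:nondeg}
For each $\theta\ne\tc$, the sum $\sum_k\pi_kr_{k,1}(\theta)$ is not almost surely constant.
\end{assumption}

This says that $\sigma_\ars(\theta)>0$, which is implicit in \cite[Lemma~1]{source} because that statement divides by $\sigma_\ars$. For independent agents it is equivalent to \emph{global identifiability}: for each $\theta\ne\tc$, some agent has $L_k(\cdot|\theta)\ne L_k(\cdot|\tc)$.

\section{Asymptotic Normality of AA over Networks}

In this section all beliefs are generated by AA. Let $\mu_i(\theta)$ be the column vector with entries $\mu_{k,i}(\theta)$. Put $P\triangleq A^\T$ and $R_i(\theta)\triangleq\operatorname{diag}(r_{1,i}(\theta),\dots,r_{K,i}(\theta))$. We omit $\theta$ when it is fixed, and define
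\[
M_{j,i}\triangleq PR_i\,PR_{i-1}\cdots PR_{j+1},\qquad M_i\triangleq M_{0,i},\qquad Z_i\triangleq\pi^\T M_i\one .
\]
An empty product is the identity. Note that $\E Z_i=1$ and $Z_1=\sum_k\pi_kr_{k,1}$.

\begin{lemma}[\textbf{Growth rates}]\label{lem:rates}
For $\theta\neq\tc$ and $s\in[0,1]$, the limits
\[
\rho(\theta)\triangleq-\lim_{i\to\infty}\frac1i\E\log Z_i,\qquad
\Lambda_\theta(s)\triangleq\lim_{i\to\infty}\frac1i\log\E Z_i^s
\]
exist, are finite, and satisfy $-s\rho(\theta)\le\Lambda_\theta(s)\le0$. If $Z_1$ is not almost surely constant, then $\rho(\theta)>0$ and
\[
I(\theta)\triangleq-\inf_{0\le s\le1}\Lambda_\theta(s)>0 .
\]
\end{lemma}

The proof is in Appendix~\ref{app:rates}. The constant $\rho$ is the decay rate found in \cite{journal}. The next lemma controls the nonlinearity of AA through
\[
W_i\triangleq\sum_{j=1}^i\max_k|\log D_{k,j}| .
\]

\begin{lemma}[\textbf{Linearization}]\label{lem:lin}
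For all $\theta\in\Theta$ and $0\le j\le i$,
\begin{equation}\label{eq:sandwich}
e^{-(W_i-W_j)}M_{j,i}\,\mu_j(\theta)\le\mu_i(\theta)\le e^{W_i-W_j}M_{j,i}\,\mu_j(\theta),
\end{equation}
and $W_i/\sqrt i\to0$ almost surely. Under Assumption~\ref{as:nondeg}, for all $k$, $\theta\ne\tc$ and $i\geq0$,
\begin{equation}\label{eq:expdecay}
\E\mu_{k,i}(\theta)\le Ce^{-ci},\qquad \E[W_\infty-W_i]\le Ce^{-ci}.
\end{equation}
\end{lemma}

\begin{proof}[Proof Sketch]
The full proof is in Appendix~\ref{app:lin}. The normalizers $D_{k,j}$ have conditional mean one, and a weighted product of them stays above $c_0$. These two facts force $\sum_j(\log D_{k,j})^2<\infty$.
\end{proof}

We now state the first main result, in terms of $\lambda_{k,i}(\theta)\triangleq\log\big(\mu_{k,i}(\tc)/\mu_{k,i}(\theta)\big)$.

\begin{theorem}[\textbf{Asymptotic normality of AA}]\label{thm:clt}
Let Assumption~\ref{as:nondeg} hold, and fix an agent $k$ and $\theta\ne\tc$.
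\begin{itemize}
\item[(a)] If $\sigma_\ars^2(\theta)<\infty$, there is $\sigma(\theta)\in(0,\infty)$, which depends neither on $k$ nor on the initial beliefs, such that
\begin{equation}\label{eq:clt}
\sup_{t\in\mathbb R}\left|\Pr\left(\frac{\lambda_{k,i}(\theta)-\rho(\theta)i}{\sigma(\theta)\sqrt i}\le t\right)-\Phi(t)\right|\longrightarrow0 .
\end{equation}
The normalized variables converge jointly, over all agents and all such hypotheses, to a Gaussian vector whose entries depend on $\theta$ but not on $k$.
\item[(b)] If $\sigma_\ars^2(\theta)=\infty$, then $(\lambda_{k,i}(\theta)-b_i)/\sqrt i$ is not tight for any constants $b_i$.
\item[(c)] If $\E\big|\log\sum_\ell a_{\ell k'}r_{\ell,1}(\theta)\big|^3<\infty$ for every agent $k'$, the left side of \eqref{eq:clt} is at most $C/\sqrt i$.
\end{itemize}
All three statements also hold for $-\log\mu_{k,i}(\theta)$ in place of $\lambda_{k,i}(\theta)$.
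\end{theorem}

\begin{proof}[Proof Sketch]
The full proof is in Appendix~\ref{app:clt}. By Lemma~\ref{lem:lin}, it suffices to study $\log Z_i$. The data at time $j$ enter it through $\log\sum_kw_kr_{k,j}$, where the probability vector $w$ depends only on other times. This term differs from $\log\sum_k\pi_kr_{k,j}$ by at most the minimum of two independent integrable variables, and such a minimum is square integrable. The network therefore neither creates nor removes an infinite variance. For (c), an anti-concentration bound shows that the linearization error changes probabilities by $O(1/\sqrt i)$.
\end{proof}

\begin{remark}
The variance is given by \eqref{eq:variance} below. In the federated setting, $\rho=-\E\log Z_1$ and $\sigma=\sigma_\ars$. Part (a) uses Assumption~\ref{as:nondeg} only for the hypotheses under consideration, so it contains Lemma~1 and Corollary~1 of \cite{source}. The rate in (c) cannot be improved in general. Indeed, if all agents share a prior and see the same two-valued signal, then $\lambda_{k,i}$ is a lattice random walk.
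\end{remark}

\begin{remark}
The central limit theorems of \cite{hennion,cdm} require square-integrable logarithms for all column sums, or all row sums, of $PR_1$. Both conditions fail if some agent listens only to an agent whose log-likelihood ratio has infinite variance. By contrast, $\sigma_\ars^2<\infty$ as soon as one agent in the network has a log-likelihood ratio of finite variance.
\end{remark}

\section{Error Probabilities of AA and GA}

Let $p^\ars_{k,i}$ and $p^\grs_{k,i}$ denote the probability that $\mu_{k,i}(\theta)>\mu_{k,i}(\tc)$ for some $\theta$, under AA and GA respectively. Define
\begin{equation}\label{eq:exponents}
I\triangleq\min_{\theta\ne\tc}I(\theta),\qquad
\Gamma_\theta(s)\triangleq\log\E\prod_kr_{k,1}(\theta)^{s\pi_k},\qquad
J\triangleq\min_{\theta\ne\tc}\Big(-\inf_{0\le s\le1}\Gamma_\theta(s)\Big).
\end{equation}
In the federated setting $I$ is explicit, since $\Lambda_\theta(s)=\log\E\big(\sum_k\pi_kr_{k,1}(\theta)\big)^s$. To bound $p^\ars_{k,i}$ from below, we need to know that the agents can be misled together.

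\begin{assumption}[\textbf{Jointly misleading data}]\label{as:mislead}
For each $\theta\ne\tc$, with positive probability, $r_{k,1}(\theta)\ge1$ for all $k$ and $r_{k,1}(\theta)>1$ for some $k$.
\end{assumption}

\begin{theorem}[\textbf{Error exponents}]\label{thm:error}
Under Assumption~\ref{as:nondeg}, the following hold for every agent $k$.
\begin{itemize}
\item[(a)] $\liminf_{i}-\frac1i\log p^\grs_{k,i}\ge J\ge I$. Moreover, $J>I$ if, for each $\theta\ne\tc$, the ratios $r_{1,1}(\theta),\dots,r_{K,1}(\theta)$ are not almost surely all equal.
\item[(b)] If Assumption~\ref{as:mislead} holds, then $\limsup_{i}-\frac1i\log p^\ars_{k,i}\le I$.
\item[(c)] $\liminf_{i}-\frac1i\log p^\ars_{k,i}$ is positive, and it is at least $I$ when $H=2$.
\end{itemize}
In particular, under Assumption~\ref{as:mislead} and for $H=2$, we have $p^\ars_{k,i}=e^{-iI+o(i)}$. The same statements hold if ties count as errors.
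\end{theorem}

\begin{proof}[Proof Sketch]
The full proof is in Appendix~\ref{app:error}. The main difficulty is (b), because an error takes the beliefs out of the region where the linearization is accurate. We construct blocks of data that keep all wrong beliefs small while one of them barely decays. These blocks cost about $I$ per step in log-probability. A short final run of jointly misleading data then produces an error.
\end{proof}

\begin{corollary}[\textbf{GA outperforms AA}]\label{cor:compare}
Assume global identifiability. Suppose that the agents are independent or, more generally, that the product of the marginal laws of $\xi_1$ is absolutely continuous with respect to its joint law. Then, for every $H$, every primitive $A$ and every agent $k$,
\[
\limsup_{i\to\infty}\frac1i\log\frac{p^\grs_{k,i}}{p^\ars_{k,i}}\le I-J<0 .
\]
\end{corollary}

\begin{proof}
Fix $\theta\ne\tc$. All ratios have mean one and at least one is nonconstant. Under the product law, the event in Assumption~\ref{as:mislead} and the event that two ratios differ therefore have positive probability. The same then holds under the joint law. Assumption~\ref{as:mislead} implies Assumption~\ref{as:nondeg} because $\E Z_1=1$. Now apply parts (a) and (b) of Theorem~\ref{thm:error}.
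\end{proof}

This covers all three experiments of \cite{source}, including the correlated Gaussian one. For a binary federated test we can dispense with Assumption~\ref{as:mislead}.

\begin{corollary}[\textbf{Federated dichotomy}]\label{cor:dichotomy}
Consider the federated setting with $H=2$ and a uniform initial belief, under Assumption~\ref{as:nondeg}. If $p^\ars_{k,1}=0$, then $p^\ars_{k,i}=0$ for all $i$. Otherwise $p^\ars_{k,i}=e^{-iI+o(i)}$.
\end{corollary}

The proof is in Appendix~\ref{app:dichotomy}.

\section{Numerical Examples}

Both examples are federated, with two hypotheses, uniform weights and a uniform initial belief. The values are computed directly from the formulas above.

\begin{example}[\textbf{Independent agents}]
Two agents observe the hypothesis through independent binary symmetric channels with crossover probability $1/5$. Then $Z_1$ equals $1/4$, $17/8$ or $4$ with probabilities $16/25$, $8/25$ and $1/25$. This gives $\rho\approx0.591$, $\sigma^2\approx1.140$ and $I\approx0.144$, whereas $J=2\log(5/4)\approx0.446$. The Gaussian approximation $\Phi(-\rho\sqrt i/\sigma)$ has exponent $\rho^2/(2\sigma^2)\approx0.153$. It therefore underestimates the error probability of AA by an exponentially growing factor. \qed
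\end{example}

\begin{example}[\textbf{AA can outperform GA}]\label{ex:reverse}
Three agents observe symbols in $\{1,2,3,4\}$, with
\[
L_k(\cdot|1)=\tfrac1{15}(10,3,1,1),\qquad L_k(\cdot|2)=\tfrac1{15}(1,1,3,10).
\]
Whichever hypothesis is true, the ratio $r_{k,i}$ takes the values $1/10$, $1/3$, $3$ and $10$. Call an agent misled if its ratio exceeds one, which has probability $2/15$. We couple the agents as follows. With probability $3/5$ nobody is misled, and otherwise exactly one uniformly chosen agent is. Given this choice, the symbols are drawn independently from the corresponding conditional laws. The marginals are correct and Assumption~\ref{as:nondeg} holds.

After one step of AA, the wrong belief is at most $\frac13(\frac14+\frac14+\frac{10}{11})=\frac{31}{66}<\frac12$. On the other hand, with probability $\frac25\cdot\frac12\cdot(\frac3{13})^2=\frac9{845}$ the ratios are $1/3,1/3,10$ in some order, and their product exceeds one. GA errs if this happens at every step. By Corollary~\ref{cor:dichotomy}, under either hypothesis and for every $i\ge1$,
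\[
p^\ars_{k,i}=0<(9/845)^i\le p^\grs_{k,i}.
\]
Thus GA is not superior for every data distribution. \qed
\end{example}

\section{Conclusion}

The moment condition that gives asymptotic normality of AA with a server is necessary and sufficient, at scale $\sqrt i$, on every primitive network. When the agents can be misled together, the error exponent of GA is at least that of AA, and it is strictly larger unless their likelihood ratios coincide for some wrong hypothesis. When they cannot, AA may be the better rule. For three or more hypotheses we have shown that the exponential decay rate of the AA error probability is positive and, under Assumption~\ref{as:mislead}, at most $I$. We have not determined its exact value in that case.

\appendix

\section{Proof of Lemma 1}\label{app:rates}

We first set up notation for all appendices. Extend the data to an i.i.d.\ sequence indexed by $\mathbb Z$, and let $\E_j$ be the conditional expectation given $(\xi_t)_{t\le j}$. Fix $m\geq1$ and $\alpha>0$ such that all entries of $P^m$ are at least $\alpha$. The entries of $P^{m+1}$ and of $\pi$ are then also at least $\alpha$. Define the integrable variables
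\[
\omega_i\triangleq\max_{k,\theta}|\log r_{k,i}(\theta)|,\qquad
\Omega_{j,i}\triangleq\sum_{t=j+1}^i\omega_t,\qquad
B_i\triangleq\log\frac1\alpha+2\Omega_{i-m,i}.
\]
We have $|\log D_{k,i}|\le\omega_i$ and
\begin{equation}\label{eq:entry}
e^{-\Omega_{j,i}}P^{i-j}\le M_{j,i}\le e^{\Omega_{j,i}}P^{i-j}.
\end{equation}
In particular, the entries of $M_{i-m,i}$ are within a factor $e^{B_i}$ of each other, and so are those of $M_{i-m,i}P$. For a positive vector $v$, put $\operatorname{osc}(v)=\log(\max_kv_k/\min_kv_k)$. Then, for all $j\le i$,
\begin{equation}\label{eq:osc}
\operatorname{osc}(M_{j,i}\one)\le B_i,\qquad \operatorname{osc}(\pi^\T M_{j,i}P)\le B_{j+m}.
\end{equation}
For $i-j\ge m$, this follows by factoring out $M_{i-m,i}$ on the left or $M_{j,j+m}P$ on the right. For $i-j<m$, it follows from \eqref{eq:entry}, $P\one=\one$ and $\pi^\T P=\pi^\T$.

By \eqref{eq:osc}, $\|M_i\|_-\le Z_i\le\|M_i\|\le e^{B_i}\|M_i\|_-$. The sequence $\E\log\|M_i\|$ is subadditive, $\E\log\|M_i\|_-$ is superadditive, and they differ by at most $\E B_0$. By Fekete's lemma they have a common finite growth rate $-\rho$, and $-\rho i$ lies between them. Hence
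\begin{equation}\label{eq:mean}
|\E\log Z_i+\rho i|\le\E B_0 .
\end{equation}
Since $B_i/i\to0$ almost surely, the subadditive ergodic theorem \cite{kingman} also gives
\begin{equation}\label{eq:lln}
\lim_i\tfrac1i\log\|M_i\|=\lim_i\tfrac1i\log\|M_i\|_-=-\rho\quad\text{almost surely}.
\end{equation}
Next, $\alpha\|M_i\|\le Z_i\le\|M_i\|$ and $\E\|M_i\|^s$ is submultiplicative. Therefore
\begin{equation}\label{eq:fekete}
\Lambda_\theta(s)=\lim_i\tfrac1i\log\E\|M_i\|^s=\inf_i\tfrac1i\log\E\|M_i\|^s .
\end{equation}
Jensen's inequality gives $-s\rho\le\Lambda_\theta(s)\le0$.

Suppose that $Z_1$ is nonconstant, so that $\E\log Z_1<0$. There are $\epsilon_t\to0$ with $P^{t-1}\le(1+\epsilon_t)\one\pi^\T$. Given the data up to time $i$ and $\xi_{i+t}$, the conditional mean of $Z_{i+t}/Z_i$ is
\[
\pi^\T R_{i+t}P^{t-1}M_i\one/Z_i\le(1+\epsilon_t)\sum_k\pi_kr_{k,i+t}.
\]
By Jensen's inequality, $\E\log Z_{i+t}-\E\log Z_i\le\log(1+\epsilon_t)+\E\log Z_1$ for every $i$. The right side is negative for large $t$, so $\rho>0$. Finally, choose $t$ with $\E\log\|M_t\|<0$. As $s\downarrow0$, the quantity $(x^s-1)/s$ decreases to $\log x$, and $\E\|M_t\|<\infty$. Thus $\E\|M_t\|^s<1$ for small $s>0$, and \eqref{eq:fekete} gives $I(\theta)>0$. \qed

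\section{Proof of Lemma 2}\label{app:lin}

Let $D_i=\operatorname{diag}(D_{1,i},\dots,D_{K,i})$. The AA recursion reads
\begin{equation}\label{eq:recursion}
\mu_i(\theta)=PR_i(\theta)D_i^{-1}\mu_{i-1}(\theta),
\end{equation}
which gives \eqref{eq:sandwich} by induction. For $\theta=\tc$, concavity of the logarithm and $A\pi=\pi$ give
\[
\sum_k\pi_k\log\mu_{k,i}(\tc)\ge\sum_k\pi_k\log\mu_{k,i-1}(\tc)-\sum_k\pi_k\log D_{k,i}.
\]
Beliefs are at most one, so telescoping yields $\prod_{j=1}^i\prod_kD_{k,j}^{\pi_k}\ge c_0$. Put
\[
h_{k,j}\triangleq\log\frac{1+D_{k,j}}{2\sqrt{D_{k,j}}}=\log\cosh\big(\tfrac12\log D_{k,j}\big)\ge0,\qquad
S_n\triangleq\sum_{j>n}\max_kh_{k,j}.
\]
By the inequality of arithmetic and geometric means,
\[
\exp\Big(\sum_{j=1}^i\sum_k\pi_kh_{k,j}\Big)\le c_0^{-1/2}\prod_{j=1}^i\sum_k\pi_k\frac{1+D_{k,j}}2 .
\]
The product has mean one because $\E_{j-1}D_{k,j}=1$. By monotone convergence, $\E e^{\alpha S_0}\le c_0^{-1/2}$. In particular, $S_n\to0$ almost surely.

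If $h=\log\cosh x$, then $|x|=h+\log(1+\sqrt{1-e^{-2h}})\le h+\sqrt{2h}$. The Cauchy--Schwarz inequality therefore gives
\begin{equation}\label{eq:Wbound}
W_i\le W_n+2S_n+\sqrt{8iS_n},\qquad 0\le n\le i .
\end{equation}
Dividing by $\sqrt i$ and letting first $i$ and then $n$ tend to infinity proves $W_i/\sqrt i\to0$.

With $n=0$, \eqref{eq:Wbound} and the exponential moment of $S_0$ show that $\Pr(W_i>\epsilon i)$ decays exponentially for every $\epsilon>0$. Under Assumption~\ref{as:nondeg}, choose $s\in(0,1]$ with $\Lambda_\theta(s)<0$, and let $\epsilon=-\Lambda_\theta(s)/2$. Since $x\le x^s$ on $[0,1]$, \eqref{eq:sandwich} and \eqref{eq:fekete} give
\[
\E\mu_{k,i}(\theta)\le\Pr(W_i>\epsilon i)+e^{s\epsilon i}\,\E\|M_i\|^s\le Ce^{-ci}.
\]
Finally, $\sum_\theta\mu_{k,j-1}(\theta)\log r_{k,j}(\theta)\le\log D_{k,j}\le D_{k,j}-1$, so
\begin{equation}\label{eq:logD}
|\log D_{k,j}|\le\sum_{\theta\ne\tc}\mu_{k,j-1}(\theta)\big(r_{k,j}(\theta)+|\log r_{k,j}(\theta)|\big).
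\end{equation}
The two factors in each term are independent. Taking expectations and summing over $k$ and $j>i$ completes the proof of \eqref{eq:expdecay}. \qed

\section{Proof of Theorem 1}\label{app:clt}

\subsection{Two lemmas on matrix products}

The first lemma does not require the entries of $R_j$ to have mean one.

\begin{lemma}[\textbf{Martingale approximation}]\label{lem:mart}
Let $(r_{k,j})_k$ be a fixed function of $\xi_j$ with positive entries and integrable logarithms. Suppose that $X_j\triangleq\log\sum_k\pi_kr_{k,j}$ is square integrable. Then there are square-integrable variables $d_j=f(\xi_j,\xi_{j-1},\dots)$, with $\E_{j-1}d_j=0$, such that
\[
\E\Big(\log Z_i-\E\log Z_i-\sum_{j=1}^id_j\Big)^2=o(i).
\]
\end{lemma}

\begin{proof}
Define $\omega_j$ and $B_j$ from these entries, so that \eqref{eq:entry} and \eqref{eq:osc} hold. For $j\in\mathbb Z$ and $n,n'\ge0$, set
\[
u^\T=\pi^\T M_{j,j+n'}P,\quad v=M_{j-1-n,j-1}\one,\quad
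w_k=\frac{u_kv_k}{u^\T v},\quad Y_j^{n,n'}=\log\sum_kw_kr_{k,j}.
\]
The vectors $u,v,w$ do not involve $\xi_j$.

\emph{Domination.} Let $B_j'=\log K+B_{j-1}+B_{j+m}$, which is independent of $\xi_j$. By \eqref{eq:osc}, $w_k\ge e^{-B'_j}$ for all $k$, and also $\pi_k\ge e^{-B_j'}$. Hence $Y_j^{n,n'}$ and $X_j$ both lie between $\log\max_kr_{k,j}-B_j'$ and $\log\max_kr_{k,j}$. Both also lie in $[-\omega_j,\omega_j]$. Therefore
\begin{equation}\label{eq:dom}
(Y_j^{n,n'}-X_j)^2\le\min(2\omega_j,B_j')^2\le2\omega_jB_j',
\end{equation}
and the right side is integrable by independence.

\emph{Convergence.} Hilbert's projective distance between positive vectors $x,x'$ is $\operatorname{osc}((x_k/x'_k)_k)$. A nonnegative matrix without zero rows does not increase it. By Birkhoff's theorem \cite{birkhoff}, a positive matrix whose entries are within a factor $e^\beta$ of each other contracts it by $\tanh(\beta/2)$, and maps the positive cone to a set of diameter at most $2\beta$. Choose $\beta$ with $\Pr(B_0\le\beta)>0$. Almost surely, infinitely many disjoint blocks of length $m$ on each side of $j$ have such a matrix as their product. The images of the positive cone under $M_{j-1-n,j-1}$ and under $(M_{j,j+n'}P)^\T$ are nested in $n$ and $n'$, and their diameters therefore tend to zero. Thus $u$, $v$ and $w$ are Cauchy in the projective distance as $\min(n,n')\to\infty$. A change of $w$ changes $Y_j^{n,n'}$ by at most the projective distance moved. Hence $Y_j^{n,n'}$ converges almost surely to a limit $Y_j$. By \eqref{eq:dom}, it also converges in $L^2$.

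\emph{Decomposition.} For $1\le j\le i$, take $n=j-1$ and $n'=i-j$. Then $\log Z_i=\log(u^\T v)+Y_j^{j-1,i-j}$. The first term is integrable and does not involve $\xi_j$, so $\E_j-\E_{j-1}$ annihilates it. Consequently,
\[
\log Z_i-\E\log Z_i=\sum_{j=1}^i(\E_j-\E_{j-1})Y_j^{j-1,i-j}.
\]
Let $d_j=(\E_j-\E_{j-1})Y_j$. By orthogonality of martingale differences and stationarity, the mean square in the statement is at most $\sum_{j=1}^i\E(Y_0^{j-1,i-j}-Y_0)^2$. The summands are uniformly bounded and tend to zero as $\min(j,i-j)\to\infty$, so the sum is $o(i)$.
\end{proof}

We return to likelihood ratios for the second lemma.

\begin{lemma}[\textbf{Anti-concentration}]\label{lem:anti}
If $\rho>0$, there is $C$ such that, for all positive vectors $u,v$ and all $x\in\mathbb R$, $y\ge0$ and $i\geq1$,
\[
\Pr\big(|\log(u^\T M_iv)-x|\le y\big)\le C(1+y)/\sqrt i .
\]
\end{lemma}

\begin{proof}
Choose $\beta$ with $\Pr(\Omega_{0,m}\le\beta)>0$, and let $\gamma=\alpha^2e^{-2\beta}$. For $n>2m$, write $M_n=M_{n-m,n}M_{m,n-m}M_m$. Since $\E Z_{n-2m}=1$, the entries of the middle factor sum to at least one with positive probability. By \eqref{eq:entry} and independence, the event $\mathcal G_+$ that all entries of $M_n$ are at least $\gamma$ has positive probability. By \eqref{eq:lln}, we can fix $n$ so large that the event $\mathcal G_-$ that all entries of $M_n$ are at most $\gamma/3$ also has positive probability. Let $q$ be the smaller of the two probabilities.

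The law of a block of $n$ observations is a mixture that gives weight $q$ to each of the conditional laws given $\mathcal G_+$ and $\mathcal G_-$. We may thus generate the $\lfloor i/n\rfloor$ complete blocks independently as follows. With probability $2q$, a block is declared free, one candidate is drawn from each conditional law, and a fair sign selects between them. Otherwise the block is drawn from the remaining part of the mixture.

Condition on everything except the signs of the $N$ free blocks. Changing one sign from $-$ to $+$ multiplies $u^\T M_iv$ by at least $3>e$. The sign vectors that place $\log(u^\T M_iv)$ in a given interval of length one therefore form an antichain. By Sperner's theorem, their probability is at most $2^{-N}\binom N{\lfloor N/2\rfloor}\le(N+1)^{-1/2}$. As $N$ is binomial, $\E(N+1)^{-1}\le n/(2qi)$. Each unit interval thus has probability at most $\sqrt{n/(2qi)}$, and the claim follows by covering.
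\end{proof}

\subsection{Proof of (a)}

Let $\lambda_i$ denote either $\lambda_{k,i}(\theta)$ or $-\log\mu_{k,i}(\theta)$. Apply \eqref{eq:sandwich} to $\theta$ and to $\tc$, noting that $M_i(\tc)\one=\one$. Together with \eqref{eq:osc}, this shows that any $T_i$ between $\log\|M_i\|_-$ and $\log\|M_i\|$ satisfies
\begin{equation}\label{eq:transfer}
|\lambda_i+T_i|\le2\log(1/c_0)+2W_i+B_i .
\end{equation}
Take $T_i=\log Z_i$. After division by $\sqrt i$, the right side tends to zero in probability. By \eqref{eq:mean} and Lemma~\ref{lem:mart},
\[
\frac{\lambda_i-\rho(\theta)i}{\sqrt i}+\frac1{\sqrt i}\sum_{j=1}^id_j(\theta)\longrightarrow0\quad\text{in probability}.
\]
Every linear combination of the $d_j(\theta)$ over $\theta$ is a stationary ergodic square-integrable martingale difference sequence. Its partial sums, divided by $\sqrt i$, converge to the centered normal law with the variance of one term \cite{bill}. The Cram\'er--Wold device gives joint convergence, with covariances $\E[d_0(\theta)d_0(\theta')]$. In particular,
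\begin{equation}\label{eq:variance}
\sigma^2(\theta)=\E\big(\E_0Y_0(\theta)-\E_{-1}Y_0(\theta)\big)^2 .
\end{equation}
In the federated setting $w=\pi$, so $Y_0=X_0$ and $\sigma=\sigma_\ars$.

If $\sigma=0$, then $\Pr(|\log Z_i+\rho i|\le\epsilon\sqrt i)\to1$ for all $\epsilon>0$. For small $\epsilon$ this contradicts Lemma~\ref{lem:anti}, so $\sigma>0$. The convergence in \eqref{eq:clt} is uniform in $t$ because $\Phi$ is continuous.

\subsection{Proof of (b)}

Define $\widetilde Z_i$ from the rescaled entries $\widetilde r_{k,j}=e^{-X_j}r_{k,j}$. Then $\log Z_i=\sum_{j=1}^iX_j+\log\widetilde Z_i$. Since $\sum_k\pi_k\widetilde r_{k,j}=1$, Lemma~\ref{lem:mart} applies to these entries and gives $\operatorname{Var}[\log\widetilde Z_i]=O(i)$.

Suppose that $(\lambda_i-b_i)/\sqrt i$ is tight. By \eqref{eq:transfer}, so is $(\sum_{j=1}^iX_j-b_i')/\sqrt i$ for suitable constants $b'_i$. Let $\varphi$ be the characteristic function of $X_1$. Characteristic functions of a tight family are equicontinuous, so there is $t>0$ with $|\varphi(t/\sqrt i)|^i\ge1/2$ for all $i$. Hence
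\[
i\,\E\Big[1-\cos\frac{t(X_1-X_2)}{\sqrt i}\Big]=i\big(1-|\varphi(t/\sqrt i)|^2\big)\le\log4 .
\]
Fatou's lemma gives $\E(X_1-X_2)^2<\infty$, that is, $\sigma_\ars^2<\infty$.

\subsection{Proof of (c)}

We use the following result \cite[Proposition~5.3 and Theorem~7.1]{cdm}. Let $G_j$ be i.i.d.\ nonnegative matrices with no zero row or column, such that some finite product is strictly positive with positive probability. Suppose that the logarithm of every column sum of $G_1$ has a finite third absolute moment, and let $x$ be a probability vector. Then there are constants $\chi$ and $\varsigma\geq0$ such that $(\log(\one^\T G_i\cdots G_1x)-\chi i)/\sqrt i$ converges in law to $\mathcal N(0,\varsigma^2)$. If $\varsigma>0$, the distribution functions converge uniformly at rate $O(1/\sqrt i)$.

The matrices $G_j=R_jA$ satisfy these hypotheses. Take $x=\one/K$ and $T_i=\log(\one^\T M_i\one/K)$. By transposition and time reversal, $T_i$ has the law of $\log(\one^\T G_i\cdots G_1x)$. Since $Z_1$ is a convex combination of the column sums of $G_1$, we have $\sigma_\ars^2<\infty$. Part (a) and \eqref{eq:transfer} then identify $\chi=-\rho$ and $\varsigma=\sigma>0$. Thus the desired bound holds for $-T_i$ in place of $\lambda_i$.

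For $i>2m+2$, let $n=\lfloor i/2\rfloor$ and $\Delta=2\log(1/c_0)+2W_n+2+B_i$. By \eqref{eq:transfer}, for every $z\in\mathbb R$,
\[
|\Pr(\lambda_i\le z)-\Pr(-T_i\le z)|\le\Pr(W_i-W_n>1)+\Pr(|T_i+z|\le\Delta).
\]
By \eqref{eq:expdecay}, the first term is exponentially small and $\E\Delta\le C$. For the second term, write $T_i=\log(u^\T M_{n,i-m}v)$ with $u^\T=\one^\T M_{i-m,i}/K$ and $v=M_n\one$. The triple $(u,v,\Delta)$ is independent of $M_{n,i-m}$. Conditioning on it and applying Lemma~\ref{lem:anti} bounds the second term by $C(1+\E\Delta)/\sqrt{i-m-n}$, uniformly in $z$. \qed

\section{Proof of Theorem 2}\label{app:error}

All upper bounds on error probabilities below include ties, and the lower bound produces a strict error.

\subsection{Proof of (a)}

The first inequality is the usual Chernoff bound for GA \cite{lalitha,book}. Unrolling \eqref{eq:adapt} and \eqref{eq:fuse} gives
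\[
\log\frac{\mu_{k,i}(\theta)}{\mu_{k,i}(\tc)}\le\log\frac1{c_0}+\sum_{t=1}^i\sum_\ell[P^t]_{k\ell}\log r_{\ell,i-t+1}.
\]
For $s\in[0,1]$, the probability that the left side is nonnegative is therefore at most
\[
c_0^{-s}\prod_{t=1}^i\E\prod_\ell r_{\ell,1}^{s[P^t]_{k\ell}}.
\]
The inner product is at most $1+\sum_\ell r_{\ell,1}$. By dominated convergence, its mean tends to $e^{\Gamma_\theta(s)}$ as $t\to\infty$. Optimizing $s$ for each $\theta$ and taking a union bound gives the exponent $J$.

To compare $J$ with $I$, fix $\theta\neq\tc$. Let $(x_j)$ be a stationary Markov chain on the agents, independent of the data, with marginal $\pi$ and backward transitions $\Pr(x_{j-1}=\ell\mid x_j=k)=a_{\ell k}$. Write $\mathsf E$ for expectation over this chain only. Then $Z_i=\mathsf E\prod_{j=1}^ir_{x_j,j}$. Put $n=2m+1$ and
\[
V\triangleq\mathsf E\log\mathsf E\Big[\prod_{j=1}^nr_{x_j,j}\,\Big|\,x_1,x_n\Big],\qquad
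V^0\triangleq\sum_{j=1}^n\sum_k\pi_k\log r_{k,j}.
\]
By Jensen's inequality, $V^0\le V\le\log Z_n$. Split a path of length $Nn$ into $N$ blocks. Given the first and last states of all blocks, the blocks are independent, and the law of each depends only on its own endpoints. Jensen's inequality over the endpoints then shows that $\log Z_{Nn}$ is at least a sum of $N$ independent copies of $V$. Therefore
\begin{equation}\label{eq:chain}
\Lambda_\theta(s)\ge\widetilde\Gamma(s)\triangleq\tfrac1n\log\E e^{sV}\ge\tfrac1n\log\E e^{sV^0}=\Gamma_\theta(s),
\end{equation}
which proves $J\ge I$.

Now suppose that $\Pr(r_{k,1}\ne r_{\ell,1})>0$ for some $k,\ell$. Both variables have mean one, so their ratio is nonconstant. Since $P^m$ is positive, there are two paths of length $n$ with positive probability and the same endpoints that visit $k$ and $\ell$, respectively, at time $m+1$. The log-ratio of the products along these paths is a sum of independent terms, one of which is nonconstant. It is thus nonzero with positive probability, and on that event $V>V^0$. Hence $\widetilde\Gamma(s)>\Gamma_\theta(s)$ for $0<s\le1$.

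The function $\widetilde\Gamma$ is continuous on $[0,1]$ by dominated convergence. By \eqref{eq:chain} its minimum is at most $-I(\theta)<0$, so it is attained at some $s_0>0$. Thus $I(\theta)\le-\widetilde\Gamma(s_0)<-\Gamma_\theta(s_0)$. If this holds for every $\theta\ne\tc$, then $J>I$.

\subsection{Proof of (b)}

Choose $\ts$ with $I(\ts)=I$. Let $\rho_-$ and $\rho_+$ be the smallest and largest values of $\rho(\theta)$ over $\theta\ne\tc$, and put $\kappa=2+8\rho_+/\rho_-$. Fix $\delta>0$. Steps 1 and 2 use only Assumption~\ref{as:nondeg}.

\medskip\noindent\emph{Step 1: a block on which $\ts$ barely decays.} Define
\[
\mathcal E_n\triangleq\big\{\|M_n(\ts)\|_-\ge e^{-\delta n}\big\}\cap\big\{\|M_n(\theta)\|\le e^{\delta n}\ \text{for all }\theta\ne\tc\big\}.
\]
We claim that $\Pr(\mathcal E_n)\ge e^{-n(I+\delta)}$ for arbitrarily large $n$.

By Lemma~\ref{lem:rates}, $s\ge-\Lambda_\theta(s)/\rho_+$. Markov's inequality and \eqref{eq:fekete} then give, for each $\theta\ne\tc$,
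\begin{equation}\label{eq:uppertail}
\limsup_n\tfrac1n\log\Pr\big(\|M_n(\theta)\|>e^{\delta n}\big)\le\inf_{0\le s\le1}\big(\Lambda_\theta(s)-s\delta\big)\le-I(1+\delta/\rho_+).
\end{equation}
For the rest of this step, all matrices refer to $\ts$. Choose $\beta$ with $\Pr(\Omega_{0,m}\le\beta)>0$, and put $c_1=\alpha e^{-\beta}\Pr(\Omega_{0,m}\le\beta)$. For $t>m$, on the event $\{\Omega_{t-m,t}\le\beta\}$ we have $\|M_t\|_-\ge\alpha e^{-\beta}\|M_{t-m}\|$. By independence and \eqref{eq:fekete},
\[
\E\|M_t\|_-^s\ge c_1\E\|M_{t-m}\|^s\ge c_1e^{-tI},\qquad 0\le s\le1 .
\]
Also $\E\|M_t\|_-\ge c_1$, because $\E\|M_{t-m}\|\ge\E Z_{t-m}=1$.

Fix $0<\zeta<\min(\delta,I\delta/\rho_+)$, and take $t$ so large that $c_1\ge e^{-\zeta t}$. The variable $U=\log\|M_t\|_-+\delta t$ satisfies $\E e^{sU}\ge e^{-t(I+\zeta)}$ for $0\leq s\le1$, and $\E e^{sU}\ge(\E e^U)^s\ge1$ for $s\ge1$. Cram\'er's theorem \cite{cerf} states that i.i.d.\ copies $U_j$ of any real random variable $U$ satisfy
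\[
\lim_N\tfrac1N\log\Pr(U_1+\dots+U_N\ge0)=\inf_{s\ge0}\log\E e^{sU}.
\]
By supermultiplicativity of $\|\cdot\|_-$, we obtain, along $n=Nt$,
\[
\liminf\tfrac1n\log\Pr\big(\|M_n(\ts)\|_-\ge e^{-\delta n}\big)\ge-I-\zeta .
\]
The events in \eqref{eq:uppertail} have exponentially smaller probability. Subtracting them proves the claim.

\medskip\noindent\emph{Step 2: keeping the wrong beliefs small.} Append $n'=\lceil4\delta n/\rho_-\rceil$ observations and put $\tau=n+n'$. By \eqref{eq:lln}, for large $n$, with probability at least $1/2$ we have
\[
e^{-2\rho_+n'}\le\|M_{n,\tau}(\theta)\|_-\le\|M_{n,\tau}(\theta)\|\le e^{-\rho_-n'/2}\le e^{-2\delta n}\quad\text{for all }\theta\ne\tc .
\]
This event is independent of $\mathcal E_n$. Let $\mathcal B$ be its intersection with $\mathcal E_n$ and with $\{\Omega_{0,\tau}\le b\}$. Fix a sufficiently large $n$ from Step 1, and then a sufficiently large $b$. We obtain $\Pr(\mathcal B)\ge\frac14e^{-n(I+\delta)}\ge e^{-\tau(I+2\delta)}$ and, on $\mathcal B$,
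\begin{equation}\label{eq:block}
\|M_\tau(\theta)\|\le\tfrac12\quad\text{for all }\theta\ne\tc,\qquad \|M_\tau(\ts)\|_-\ge2e^{-\kappa\delta\tau}.
\end{equation}

Choose $\eta_0\in(0,1)$ with $\tau H\eta_0e^{2b}(e^b+b)\le\log2$. Suppose that all wrong beliefs of all agents are at most $\eta_0$ at the start of a block whose data satisfy $\mathcal B$. By \eqref{eq:recursion}, they remain at most $\eta_0e^{2b}$ during the block. By \eqref{eq:logD}, $W$ increases by at most $\log2$ over the block. Now \eqref{eq:sandwich} and \eqref{eq:block} show that all wrong beliefs are again at most $\eta_0$ at its end, and that $\min_k\mu_{k,\cdot}(\ts)$ has been multiplied by at least $e^{-\kappa\delta\tau}$.

By \eqref{eq:expdecay} and positivity of the beliefs, there are $i_0$ and $\eta_1>0$ such that, with some probability $q_0>0$, all wrong beliefs at time $i_0$ lie in $[\eta_1,\eta_0]$. Concatenating independent blocks gives, for every $N\ge0$,
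\begin{equation}\label{eq:hover}
\Pr\Big(\min_k\mu_{k,i_0+N\tau}(\ts)\ge\eta_1e^{-\kappa\delta N\tau}\Big)\ge q_0e^{-N\tau(I+2\delta)} .
\end{equation}

\medskip\noindent\emph{Step 3: producing an error.} By Assumption~\ref{as:mislead}, there are an agent $\ell$ and constants $\epsilon,b_0>0$ such that
\[
\mathcal U_j\triangleq\big\{\min_kr_{k,j}(\ts)\ge1,\ r_{\ell,j}(\ts)\ge1+\epsilon,\ \omega_j\le b_0\big\}
\]
has probability $q>0$. Let $y_j=\min_k\mu_{k,j}(\ts)/\mu_{k,j}(\tc)$. By \eqref{eq:recursion}, $y_j\ge y_{j-1}$ on $\mathcal U_j$.

Suppose that $\mathcal U_{j-m+1},\dots,\mathcal U_{j+m}$ all occur. Write $\mu_{j+m}(\theta)=Q(\theta)\mu_j(\theta)$, where $Q(\theta)$ is the product of the $m$ matrices from \eqref{eq:recursion}. Then $Q(\ts)\ge Q(\tc)$, with an additional factor $1+\epsilon$ in column $\ell$. The entries of $Q(\tc)$ lie in $[\alpha e^{-mb_0},e^{mb_0}]$. The same bound for the preceding $m$ steps shows that the entries of $\mu_j(\tc)$ are within a factor $e^{2mb_0}/\alpha$ of each other. Thus column $\ell$ contributes a fraction at least $\alpha^2e^{-4mb_0}/K$ of each entry of $Q(\tc)\mu_j(\tc)$. Since $\mu_j(\ts)\ge y_j\mu_j(\tc)$, we get
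\[
y_{j+m}\ge e^gy_j,\qquad g\triangleq\log\big(1+\epsilon\alpha^2e^{-4mb_0}/K\big)>0 .
\]
A run of $t$ consecutive events $\mathcal U_j$ therefore multiplies $y$ by at least $e^{g(t/m-2)}$, whatever the beliefs at its start. The constants $g$, $q$ and $\kappa$ do not depend on $\delta$.

Take $\delta<g/(m\kappa)$ and $i$ large, and let $t_0=\lceil m(3+(\kappa\delta i-\log\eta_1)/g)\rceil$. Write $i=i_0+N\tau+t$ with $N\ge0$ and $t_0\le t<t_0+\tau$. If the event in \eqref{eq:hover} is followed by a run of length $t$, then $y_i\ge e^g>1$ and every agent errs. Hence $p^\ars_{k,i}\ge q_0e^{-i(I+2\delta)}q^{t_0+\tau}$, and
\[
\limsup_i-\frac1i\log p^\ars_{k,i}\le I+2\delta+\frac{m\kappa\delta}g\log\frac1q .
\]
Letting $\delta\downarrow0$ proves (b).

\subsection{Proof of (c)}

An error requires $\sum_{\theta\ne\tc}\mu_{k,i}(\theta)\ge1/2$. Markov's inequality and \eqref{eq:expdecay} give $p^\ars_{k,i}\le Ce^{-ci}$.

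Let $H=2$, and let $z_i$ be the vector of odds $z_{k,i}=\mu_{k,i}(\theta)/\mu_{k,i}(\tc)$. The function $f(x)=x/(1+x)$ is increasing and concave, and
\[
f(z_{k,i})=\sum_\ell a_{\ell k}f(r_{\ell,i}z_{\ell,i-1})\le f\Big(\sum_\ell a_{\ell k}r_{\ell,i}z_{\ell,i-1}\Big).
\]
Thus $z_i\le M_iz_0$, and $p^\ars_{k,i}\le\E z_{k,i}^s\le c_0^{-s}\E\|M_i\|^s$ for every $s\in[0,1]$. The claim follows from \eqref{eq:fekete}. \qed

\section{Proof of Corollary 2}\label{app:dichotomy}

All agents have the same odds $y_i$ on the wrong hypothesis. They satisfy $y_0=1$ and $y_i=F_i(y_{i-1})$, where
\[
F_i(y)\triangleq\Big(\sum_k\frac{\pi_k}{1+r_{k,i}y}\Big)^{-1}-1 .
\]
The weighted harmonic mean is increasing and concave. Hence so is $F_i$, and $F_i(0)=0$. If $p^\ars_{k,1}=0$, then $F_i(1)\le1$ almost surely, and $y_i\le1$ for all $i$ by induction.

Otherwise, the event $\{F_j(1)\ge e^g\}$ has positive probability for some $g>0$. On this event, $F_j(y)\ge e^g\min(y,1)$ for all $y\geq0$. A run of $t\geq1$ such events takes $y$ to at least $\min(e^{gt}y,e^g)$. We may therefore use these events in place of $\mathcal U_j$ in the last paragraph of Step 3 in Appendix~\ref{app:error}. This gives $\limsup_i-\frac1i\log p^\ars_{k,i}\le I$, and Theorem~\ref{thm:error}(c) gives the matching bound. \qed

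\end{document}
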